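# A Short Proof of Anytime-Valid Group Risk Control for Selective Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARC (Anonymous, 2026) certifies abstention thresholds for several groups from unlabeled pools and adaptively allocated labels. Its main theorem states that, with probability at least $1-\delta$, no unsafe threshold is ever certified. The existing proof builds a confidence sequence for every unknown mean and imports the Maurer–Pontil empirical Bernstein inequality, which rests on Bennett's inequality and on concentration for self-bounding functions. We prove the theorem for the unchanged algorithm in about a page, with Markov's inequality as the only imported tail bound. The labels require one product of betting factors per unsafe threshold. The pool requires one bet chosen in hindsight, which a one-line leave-one-out comparison justifies. The argument also gives a smaller valid pool bound.

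## 1 Introduction

An abstention threshold is safe for a group when the predictions it accepts have mean loss at most $\alpha$. SPARC collects evidence of safety from two sources: an unlabeled pool bounds the mean of an imputed loss, and sequentially queried labels correct the imputation. Theorem 1 of Anonymous (2026) guarantees that all resulting certificates are simultaneously correct, however the labels are allocated and whenever sampling stops.

The deepest step in its proof is a citation. The pool bound is taken from Maurer & Pontil (2009), who bound the mean in terms of the true variance and then control the sample variance with an entropy-method inequality (Maurer, 2006). This step cannot be bypassed, because the validity theorem itself implies the Maurer–Pontil inequality (Proposition 1). We therefore simplify both the sequential argument and the cited result.

**Approach.** We treat both sources of error as winnings in a fair or unfavorable game. If the pool bound fails, an explicit constant stake on the pool observations earns a large capital. If it holds and an unsafe threshold is certified, one of the algorithm's capitals, identified in advance, is large. Markov's inequality bounds both probabilities.

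The stake on the pool depends on the data. Ming et al. (2026a) recently showed that such hindsight costs nothing, using symmetric polynomials and demi-supermartingales. We keep their idea of combining first passage with monotonicity, and give a direct proof that needs neither tool.

**Contributions.**

- We give a self-contained proof of the validity theorem under its original hypotheses (Theorem 1).
- We reduce the hindsight inequality of Ming et al. (2026a) to one pathwise comparison (Lemma 1).
- We deduce a sharper form of the Maurer–Pontil bound without introducing the true variance (Lemma 2).

## 2 Problem Setup

Sections 2 and 3 restate the model and algorithm of Anonymous (2026).

**Selective prediction.** An example consists of an input $X$, a group $G\in[K]$ and a label $Y$. A fixed predictor has score $s(X)$ and loss $L=L(X,Y)\in[0,1]$. Fix $\alpha,\delta\in(0,1)$ and thresholds $\Lambda=\{\tau_1>\dots>\tau_M\}$, and put $A_\tau=\mathbf 1\{s(X)\ge\tau\}$. Let $P_g$ and $\mathbb E_g$ denote probability and expectation given $G=g$ and $s(X)\ge\tau_M$. Every threshold has $\mathbb E_gA_\tau>0$, and its risk is
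$$R_g(\tau)=\mathbb E_g[L\mid A_\tau=1].$$
Abstaining on every input has risk zero.

**Data and label budget.** Group $g$ has a pool of $N_g\ge2$ i.i.d. inputs from $P_g$. The history $\mathcal F_t$ comprises the pools, any independent internal randomness and the first $t$ labeled examples. A choice for round $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable.

In round $t\le B$, the algorithm predictably chooses a group $g_t$ and an input law $Q_t$ for which $w_t=dP_{g_t}/dQ_t$ exists, is known and is at most $W$. Given $\mathcal F_{t-1}$, it draws $X_t\sim Q_t$ and $Y_t\sim P(\cdot\mid X_t,G=g_t)$. If it stops early, its state is frozen and later rounds belong to no group.

**Auxiliary information and notation.** The imputed loss $\tilde L\in[0,1]$ is an arbitrary fixed function of $X$. Write
$$Z_\tau=(L-\alpha)A_\tau,\qquad \tilde Z_\tau=(\tilde L-\alpha)A_\tau,\qquad \nu_g(\tau)=\mathbb E_g\tilde Z_\tau .$$
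The variables $Z_\tau$ and $\tilde Z_\tau$ take values in $[-\alpha,1-\alpha]$. A further subscript $t$ denotes their values in round $t$.

## 3 The SPARC Certificates

**The pool bound.** Split $\delta=\delta_U+\delta_L$ into positive parts. With $\hat\nu_g(\tau)$ and $\hat V_g(\tau)$ the sample mean and unbiased sample variance of $\tilde Z_\tau$ in pool $g$, set
$$\bar\nu_g(\tau)=\hat\nu_g(\tau)+\sqrt{\frac{2\hat V_g(\tau)\log(2KM/\delta_U)}{N_g}}+\frac{7\log(2KM/\delta_U)}{3(N_g-1)}.\tag{1}$$

**Increments and capitals.** For a predictable coefficient $\lambda_t(\tau)\in[0,1]$, the increment is
$$\hat Z_t(\tau)=w_t(X_t)\big[Z_{\tau,t}-\lambda_t(\tau)\tilde Z_{\tau,t}\big]+\lambda_t(\tau)\,\bar\nu_{g_t}(\tau).\tag{2}$$
The bracket is at most $(1-\alpha)+\alpha=1$, so $\hat Z_t(\tau)\le b_t:=W+\lambda_t(\tau)\bar\nu_{g_t}(\tau)$.

Let $\mathcal M=\{m_1<\dots<m_J\}$ be a fixed grid with spacing $h$. A predictable stake $\beta_t(\tau,m)$ is *admissible* if it lies in $[0,1/(b_t-m))$ when $m<b_t$ and vanishes otherwise. Admissibility makes every factor nonnegative in the capital
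$$\mathcal K_{g,\tau,t}(m)=\prod_{i\le t:\ g_i=g}\Big(1-\beta_i(\tau,m)\big(\hat Z_i(\tau)-m\big)\Big).\tag{3}$$

**Certification.** A grid point is *rejected* at time $i$ if its capital at that time is at least $KM/\delta_L$. SPARC computes the largest unrejected point plus $h$, using $m_1$ if all points are rejected and $+\infty$ if $m_J$ is unrejected. It certifies $\tau$ permanently once this value is nonpositive. The value is the first grid point from which all points upward are rejected, so the certified set is
$$\mathcal C_g(t)=\Big\{\tau:\ \min_{m'\in\mathcal M,\ m'\ge m}\mathcal K_{g,\tau,i}(m')\ge \frac{KM}{\delta_L}\ \text{ for some } i\le t \text{ and some } m\in\mathcal M,\ m\le0\Big\}.\tag{4}$$
In particular, $\mathcal C_g(0)=\emptyset$. The output is $\min\mathcal C_g(t)$ for each group, or the shared threshold $\min\bigcap_g\mathcal C_g(t)$. An empty set results in full abstention.

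## 4 Theory

### 4.1 Validity

**Theorem 1** (Anonymous, 2026, Theorem 1). *For every fixed imputer and all predictable allocations, proposals, coefficients and admissible stakes as above,*
$$P\big(R_g(\tau)\le\alpha\ \text{ for all } t\le B,\ g\in[K],\ \tau\in\mathcal C_g(t)\big)\ge1-\delta .$$
*Hence, at any data-dependent stopping time $T\le B$, with probability at least $1-\delta$ both the group-specific outputs and the shared output have risk at most $\alpha$ in every group.*

By (4), certification requires rejecting the largest nonpositive grid point. For an unsafe threshold with a correct pool bound, the bets at that point are unfavorable (Appendix A.3). It remains to show that the pool bound is rarely wrong.

### 4.2 The pool bound from a single bet

**Lemma 1** (Hindsight inequality; Ming et al., 2026a). *Let $\xi_1,\dots,\xi_n\ge-1$ be independent with $\mathbb E\xi_i\le0$, and let $H(u)=\prod_{i}(1+u\xi_i)$. For every $c>1$,*
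$$P\Big(\max_{0\le u\le1}H(u)\ge c\Big)\le 1/c .$$

The proof raises the stake $u$ until $H$ reaches $c$, and compares this crossing point with the one obtained by deleting an observation (Appendix A.1).

**Lemma 2** (Empirical Bernstein bound). *Let $x_1,\dots,x_n$ be i.i.d. in an interval of length one, with mean $\nu$. Let $\hat\nu$ be their average and $v=\frac1n\sum_i(x_i-\hat\nu)^2$. For every $\ell>0$,*
$$P\Big(\nu>\hat\nu+\sqrt{2v\ell/n}+2\ell/n\Big)\le e^{-\ell}.$$

On this event, one explicit stake on the payoffs $\nu-x_i$ earns more than $e^\ell$ (Appendix A.2). Compared with Maurer & Pontil (2009, Theorem 4), the failure probability falls from $2e^{-\ell}$ to $e^{-\ell}$ and the constant $7/3$ falls to $2$.

The proof of Theorem 1 needs only $P(\nu_g(\tau)>\bar\nu_g(\tau))\le\delta_U/(KM)$. The theorem therefore also holds with (1) replaced by the smaller bound of Lemma 2 at $\ell=\log(KM/\delta_U)$.

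### 4.3 Why the pool bound is part of the theorem

**Proposition 1.** *The statement of Theorem 1 implies the Maurer–Pontil inequality. That is, it implies that for $K=M=1$ and any law of the pool values on an interval of length one, the bound (1) satisfies $P(\nu>\bar\nu)\le\delta_U$.*

With enough labels, a bettor can turn a failure of the pool bound into a false certificate (Appendix A.4). This proposition is not used to prove Theorem 1. It explains why a comparison of proofs must count the work behind the pool bound.

## 5 Related Work

**Sequential risk control.** Learn-then-Test casts calibration as multiple testing (Angelopoulos et al., 2025). Xu et al. (2024), Zecchin et al. (2025) and Khosravi & Huo (2026) bet directly against the null hypothesis that a candidate is unsafe, using capitals of the kind studied by Waudby-Smith & Ramdas (2024). Our treatment of the labels observes that SPARC's rule contains such a test, and then applies the classical stopping argument of Ville (1939).

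**Empirical Bernstein bounds.** The standard route combines a known-variance Bernstein or Bennett bound with a second deviation inequality for the variance (Audibert et al., 2009; Maurer & Pontil, 2009; Seldin, 2025). Orabona & Jun (2024) and Jang et al. (2023) instead bound the best constant-stake capital from below by sample moments. Lemma 2 follows their strategy. Their regret-based thresholds contain an additional term of order $\log n$, so those bounds do not recover (1).

**Betting in hindsight.** Lemma 1 was conjectured by Wang & Zhao (2003) for i.i.d. variables and by Gaffke (2005) for independent ones. Ming et al. (2026a) prove a stronger maximal inequality for normalized elementary symmetric polynomials. They show that these form a demi-supermartingale, extend Ville's inequality to such processes, and write $H(u)$ as a mixture of the polynomials. The lemma also follows from the validity of Gaffke's test, established by Vlassis and Thomas (see Ming et al., 2026b, Section 2). We know of no earlier appearance of the direct proof in Appendix A.1.

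## 6 Discussion

The complete proof occupies Appendices A.1–A.3. The table compares it with the original proof once that proof's citations are unfolded.

| Step | Original proof | This proof |
|---|---|---|
| Pool | Bennett's inequality, concentration for self-bounding functions, a fourth-moment lemma, and a union of two tail events | One leave-one-out comparison and one explicit stake |
| Labels | A confidence sequence from Ville's inequality, with cases for a mean below, inside or above the grid | Markov's inequality for one stopped product at a grid point fixed in advance |

The larger saving is in the pool step. A reader who grants the Maurer–Pontil inequality, as the original proof does, needs only Appendix A.3. That appendix never estimates the unknown mean, since the theorem concerns only its sign. The label-complexity, lower-bound and allocation theorems of Anonymous (2026) are separate results and are not treated here.

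## A Proofs

### A.1 Proof of Lemma 1

Let $H_i(u)=\prod_{j\ne i}(1+u\xi_j)$, which is nonnegative on $[0,1]$. Let $\theta$ be the first $u\in[0,1]$ with $H(u)\ge c$, or $1$ if there is none. Define $\theta_i$ from $H_i$ in the same way.

Since $H(u)=(1+u\xi_i)H_i(u)$, we have $\theta\le\theta_i$ when $\xi_i\ge0$ and $\theta\ge\theta_i$ when $\xi_i\le0$. Integrating $H'=\sum_i\xi_iH_i$ therefore gives
$$H(\theta)=1+\sum_i\xi_i\int_0^{\theta}H_i(u)\,du\ \le\ 1+\sum_i\xi_i\int_0^{\theta_i}H_i(u)\,du .$$
The $i$-th integral on the right lies in $[0,c]$ and is independent of $\xi_i$, so $\mathbb EH(\theta)\le1$. The event $\max_uH(u)\ge c$ implies $H(\theta)\ge c$, and Markov's inequality finishes the proof. □

### A.2 Proof of Lemma 2

We use the standard estimate
$$\log(1+y)=y-\int_0^y\frac{z\,dz}{1+z}\ \ge\ y-\frac{y^2}{2a}\qquad\text{for } 0<a\le\min(1,1+y).\tag{5}$$

Put $\xi_i=\nu-x_i$ and $d=\nu-\hat\nu\le1$. The $\xi_i$ satisfy the hypotheses of Lemma 1. Their average is $d$, their average square is $v+d^2$, and $\xi_i=d-(x_i-\hat\nu)\ge d-1$.

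Suppose that $d>\sqrt{2v\ell/n}+2\ell/n$. Then $d(d-2\ell/n)>2v\ell/n$, that is, $nd^2>2\ell(v+d)$. Choose $u=d/(v+d)\in(0,1]$. Each factor $1+u\xi_i$ is at least
$$a:=1-u(1-d)=\frac{v+d^2}{v+d}\in(0,1],$$
so (5) gives
$$\log H(u)\ \ge\ nud-\frac{nu^2(v+d^2)}{2a}=\frac{nd^2}{2(v+d)}>\ell .$$
By Lemma 1 with $c=e^\ell$, this has probability at most $e^{-\ell}$. □

### A.3 Proof of Theorem 1

Fix a pair $(g,\tau)$ with $R_g(\tau)>\alpha$, and suppress these indices where possible. Then $\mathbb E_gZ_\tau=(R_g(\tau)-\alpha)\,\mathbb E_gA_\tau>0$. Let $m_0$ be the largest nonpositive point of $\mathcal M$. If there is no such point, (4) certifies nothing and we are done.

*The pool.* Apply Lemma 2 to the pool values of $\tilde Z_\tau$ with $\ell=\log(KM/\delta_U)$. Each term of its bound is at most the corresponding term of (1), so $P(\nu>\bar\nu)\le\delta_U/(KM)$.

*The labels.* Call round $t$ *active* if $\nu\le\bar\nu$, $g_t=g$ and $\tau\notin\mathcal C_g(t-1)$. This event is predictable, and on it importance weighting in (2) gives
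$$\mathbb E[\hat Z_t\mid\mathcal F_{t-1}]=\mathbb E_gZ_\tau+\lambda_t(\bar\nu-\nu)\ \ge\ 0\ \ge\ m_0 .$$
Define
$$S=\prod_{t\le B:\ t\text{ active}}\big(1-\beta_t(m_0)(\hat Z_t-m_0)\big).$$
Each round contributes a nonnegative factor of conditional mean at most one, so $\mathbb ES\le1$. If $\nu\le\bar\nu$ and $\tau$ first enters $\mathcal C_g$ at round $t$, then $S=\mathcal K_{g,\tau,t}(m_0)\ge KM/\delta_L$ by (3) and (4). By Markov's inequality, $P(S\ge KM/\delta_L)\le\delta_L/(KM)$.

The pair is thus ever certified with probability at most $(\delta_U+\delta_L)/(KM)$. Summing over the at most $KM$ unsafe pairs proves the first claim. The second follows because every output, at every time, is a certified threshold or full abstention. □

### A.4 Proof of Proposition 1

By translation, it suffices to treat a law on $[0,1]$. Take $K=M=1$ and $\alpha=1/2$, accept every input, and let $\tilde L=X$ have the given law. For $\varepsilon\in(0,1/2)$, let $L\equiv1/2+\varepsilon$, so the only threshold is unsafe. Use $w_t\equiv W=1$, $\lambda_t\equiv1$ and $\mathcal M=\{0\}$. Stake $\varepsilon/2$ in every round on the event $D=\{\bar\nu\le\nu-2\varepsilon\}\in\mathcal F_0$, and stake zero otherwise.

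On $D$ we have $-1/2\le\bar\nu\le1/2-2\varepsilon$, so $b_t\in[1/2,3/2]$ and the stake is admissible. Given a pool in $D$, the increments $\hat Z_t=\varepsilon-\tilde Z_{\tau,t}+\bar\nu$ are i.i.d. in $[-1,1]$ with mean at most $-\varepsilon$. By (5) with $a=1/2$, the logarithm of each capital factor has conditional mean at least $\varepsilon^2/2-\varepsilon^2/4>0$.

By the strong law of large numbers, the capital diverges almost surely on $D$, and the unsafe threshold is eventually certified. Letting $B\to\infty$ in Theorem 1 gives $P(D)\le\delta_U+\delta_L$. Since $\bar\nu$ depends on neither $\delta_L$ nor $\varepsilon$, letting both tend to zero yields $P(\nu>\bar\nu)\le\delta_U$. □
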